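# A Sharp Wasserstein Certificate for Neural Particle Approximations of the Landau–Coulomb Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an a posteriori error bound for the physics-informed neural particle method (PINN–PM) of Kim, Son, Kim and Lee. Their master certificate is stated on the torus, for a bounded Lipschitz kernel and Lipschitz scores, and has particle error $N^{-1/4}$. Ours holds on $\mathbb R^3$ for the unregularized Coulomb and very soft kernels, on any finite time interval, and has particle error $N^{-1/3}$. It is deterministic and uses no bound on any derivative of the networks. The Wasserstein error is controlled by the initial error and by the square roots of the physics loss and of a score-matching gap. The powers of $N$ and of both losses are optimal. The gap is measured against small smooth corrections of the learned score, and an example shows that comparison with the exact score alone is insufficient. The gap can also be replaced by an explicit kernel Stein discrepancy, which has the optimal size $N^{-1/3}$ along exact characteristics.

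## 1 Introduction

Grazing collisions in a spatially uniform plasma are governed by the Landau equation
$$
\partial_t f_t(v)=\nabla\cdot\int_{\mathbb R^3}A(v-y)\big(f_t(y)\nabla f_t(v)-f_t(v)\nabla f_t(y)\big)\,dy, \tag{1.1}
$$
where $A(z)=|z|^\gamma(|z|^2I-z\otimes z)$. In the Coulomb case $\gamma=-3$, the kernel is singular like $|z|^{-1}$. A particle solver returns finitely many trajectories. We ask whether quantities evaluated along those trajectories can certify that their empirical measure is close to $f_t$.

**Mathematical and Numerical Background.** Fournier [8] proved uniqueness and Wasserstein stability for bounded Coulomb solutions, and Guillen and Silvestre [11] proved global regularity. Deterministic particle methods for a regularized equation were introduced in [3] and analyzed in [4]. For Kac's stochastic particle system, Feng and Wang [7] obtained quantitative convergence in the Coulomb case.

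**Score-Based Particle Methods.** Huang and Wang [14] and Ilin, Hu and Wang [17] move particles with a score learned from Hyvärinen's loss [15]. Relative entropy bounds in terms of the score error appear in [14] for bounded coercive kernels and in Ilin [16] for the Coulomb kernel. See also Tabary [23] for weak–strong stability and Shen and Wang [21] for McKean–Vlasov equations. These estimates compare densities, and an empirical measure has infinite relative entropy.

Kim, Lee and Son [18] bound the distance to a Tikhonov-regularized particle dynamics by objective gaps and residuals. In the version we cite, the constants degenerate as the regularization vanishes, and the atomic Coulomb case in three dimensions is left open. That preprint is also listed under a title announcing convergence for Coulomb potentials, and we have not consulted the corresponding full text. Our subject is the certification of arbitrary trajectories, and we claim no priority for the convergence of a prescribed scheme.

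**Physics-Informed Neural Flows.** The PINN–PM method of Kim, Son, Kim and Lee [19] trains a flow map and a score over the whole time interval. Their main result [19, Theorem 5] is the bound
$$
\mathbb E\,W_1(\mu_t,f_t)\le C(T)\big(\varepsilon_{\rm score}+\varepsilon_{\rm phys}+N^{-1/2}\big)^{1/2} \tag{1.2}
$$
for the learned empirical measure $\mu_t$. Here $\varepsilon_{\rm phys}$ measures the squared residual, and $\varepsilon_{\rm score}$ measures the excess score-matching risk over a class $\mathcal G$.

The setting of (1.2) is the torus, with a bounded Lipschitz kernel and Lipschitz exact and learned scores. The rate $N^{-1/2}$ for independent samples in $W_1$ is assumed, although it cannot hold in three dimensions (Proposition 1). The class $\mathcal G$ is left unspecified, and the argument uses only that it contains the exact score.

**Contributions.** We keep the method and the losses of [19] and prove the following.

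- **A certificate for the true Coulomb kernel.** Suppose that $\mathcal G$ contains a small Hölder ball around the learned score, and that the empirical means of the squared score and of the drift magnitude are bounded. Then, on $\mathbb R^3$ and for $-3\le\gamma\le-2$,
$$
\mathbb E\sup_{t\le T}W_1(\mu_t,f_t)\le C\big(\mathbb E\varepsilon_{\rm score}+\mathbb E\varepsilon_{\rm phys}+N^{-2/3}\big)^{1/2}. \tag{1.3}
$$
The underlying estimates (Theorems 2 and 3) are deterministic, so the networks may depend on the sample in any way. No Lipschitz constant of a network or of the exact score appears.
- **A closed form.** Theorem 4 replaces the excess risk by an explicit sum over pairs of particles. It involves neither a class $\mathcal G$ nor an unknown infimum.
- **Optimality.** The closed-form certificate is $O(N^{-1/3})$ along exact characteristics, and no $N$-point measure has a smaller order of error. Both square roots in (1.3) are optimal. The bound fails if $\mathcal G$ is only required to contain the exact score.

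The proof uses a backward dual problem, as in classical a posteriori analysis [2]. Controlling $W_1$ by a Stein discrepancy through semigroup estimates is the idea of [10], where the target is stationary and its score is known. The link between score matching and Stein discrepancies appears in [1], and the kernel formula comes from [5, 20]. Splitting a singular interaction at a scale fixed by a transport distance is familiar from mean-field limits [12]. The main new step is Lemma 3. It shows that the nonlinear remainder is superlinear in $W_1$, even for atomic measures and for scores bounded only in mean square.

**Organization.** Section 2 fixes the setting. Section 3 proves the stability estimate, and Section 4 derives the certificates. Section 5 establishes their optimality, and Section 6 discusses their scope. Two regularity lemmas are proved in the appendices.

**Notation.**

- We write $\langle v\rangle=(1+|v|^2)^{1/2}$ and $m(\psi)=\int\psi\,dm$, and we identify densities with measures.
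- The function $\chi$ is smooth and radial, with $\mathbf 1_{B(0,1)}\le\chi\le\mathbf 1_{B(0,2)}$.
- Constants $c,C>0$ depend only on $T$ and the bounds in Assumption 1, unless stated otherwise.

## 2 Problem formulation and particle approximation

### 2.1 The kernel and the exact solution

Put $a_t=A*f_t$ and $b_t=\nabla\cdot a_t$, so that (1.1) reads $\partial_tf=\nabla\cdot(a\nabla f-bf)$.

**Assumption 1 (Kernel and solution).**

1. On $\mathbb R^3\setminus\{0\}$, the matrix $A$ is smooth, even, symmetric and nonnegative. It satisfies $A(z)z=0$ and $|\nabla^jA(z)|\le C(1+|z|^{-1-j})$ for $0\le j\le4$. We set $A(0)=0$.
2. The probability densities $f_t$, $0\le t\le T$, solve (1.1) and form a bounded set in the Schwartz space.
3. We have $a_t(v)\succeq c\langle v\rangle^{-3}I$.

It follows that $a$, $b$ and all their velocity derivatives are bounded and Lipschitz in time.

**Remark 1 (Admissible data).** Assumption 1 holds for every $T$ if $-3\le\gamma\le-2$ and $|\nabla^jf_0|\le C_je^{-\beta|v|^2}$ for some $\beta>0$ and all $j$. The datum may be far from equilibrium and may vanish on open sets.

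Item 1 is immediate. For item 2, [11, Theorem 1.2 and Section 2] gives a unique global solution with Schwartz bounds at positive times. For each $k\ge4$, [13, Theorem 1.1] bounds its Gaussian-weighted $H^k$ norm near $t=0$. Item 2 implies that $f_t\ge c$ on a ball $B$ of fixed radius and bounded center. For a unit vector $e$, this gives
$$
e\cdot a_t(v)e\ge c\langle v\rangle^{\gamma}\int_B|(v-y)\times e|^2dy\ge c\langle v\rangle^{-3}.
$$

### 2.2 Neural trajectories and their losses

PINN–PM produces a flow map $\Phi_t$ and a score $s_t$. Given initial points $V_1,\dots,V_N$, set
$$
x_i(t)=\Phi_t(V_i),\qquad \mu_t=\frac1N\sum_i\delta_{x_i(t)},\qquad \nu_t=\mu_t-f_t,\qquad \Delta(t)=W_1(\mu_t,f_t).
$$
As in [19], the drift, the residual and the physics loss are
$$
U_i=-\frac1N\sum_jA(x_i-x_j)\big(s_t(x_i)-s_t(x_j)\big),\qquad \rho_i=\dot x_i-U_i,\qquad \varepsilon_{\rm phys}=\int_0^T\frac1N\sum_i|\rho_i|^2dt .
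$$
The implicit score-matching loss is $\widehat{\mathcal L}_t(g)=\mu_t(|g|^2+2\nabla\cdot g)$. Its first variation at $s_t$ is given by the *Stein defect* $\Sigma_t$:
$$
\Sigma_t(h)=\mu_t(s_t\cdot h+\nabla\cdot h),\qquad \widehat{\mathcal L}_t(s_t)-\widehat{\mathcal L}_t(s_t+h)=-2\Sigma_t(h)-\mu_t(|h|^2). \tag{2.1}
$$

**Assumption 2 (Size of the learned score).** The paths $x_i$ are absolutely continuous. The score is continuous in $(t,v)$, is $C^1$ in $v$, and satisfies $\mu_t(|s_t|^2)\le M^2$ on $[0,T]$.

The quantity $\mu_t(|s_t|^2)$ is the first term of the loss, so it is observed during training. Assumptions 1 and 2 are in force throughout Sections 3 and 4.

Let $m_0=\mu_0(|v|^2)^{1/2}$. Since $A(z)z=0$, we have $\sum_ix_i\cdot U_i=0$. Hence $\mu_t(|v|^2)^{1/2}\le m_0+(T\varepsilon_{\rm phys})^{1/2}$, which gives the crude bound
$$
\sup_{t\le T}\Delta(t)\le C\big(1+m_0+\varepsilon_{\rm phys}^{1/2}\big). \tag{2.2}
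$$

## 3 Stability of the Learned Particle Measure

We test $\nu_t$ against a solution of a backward diffusion equation whose coefficients depend only on $f$. The terms that are linear in $\nu$ then have an integrable singularity in time, and the remaining terms are superlinear in $\Delta$. The networks enter only through $\Sigma_t$, $\rho_i$ and $M$.

### 3.1 Regularity of the Backward Equation

Let $L_\tau=a_\tau:\nabla^2+2b_\tau\cdot\nabla$.

**Lemma 1 (Dual test functions).** Let $t\le T$ and $0<\ell\le1$. Let $\varphi\in C_b^\infty$ be $1$-Lipschitz with $\varphi(0)=0$. There is a classical solution of $(\partial_\tau+L_\tau)\phi=0$ on $[0,t]\times\mathbb R^3$, smooth in $v$, such that
$$
\|\phi_t-\varphi\|_\infty\le C\ell,\qquad |\phi_\tau(v)|\le C\langle v\rangle,\qquad |\nabla^{j+1}\phi_\tau(v)|\le C\Big(\frac{\langle v\rangle^6}{\lambda}\Big)^j\quad(0\le j\le3),
$$
where $\lambda=(t-\tau+\ell^2)^{1/2}$.

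*Proof.* See Appendix A. ∎

### 3.2 Close Encounters and the Nonlinear Remainder

In this subsection the time is fixed and omitted.

**Lemma 2 (Size of clusters).** If $W_1(\mu,f)\le w$, then for every $\delta>0$,
$$
\sup_v\mu(B(v,\delta))\le C(\delta^3+w^{3/4}),\qquad \Big(\int\mu(B(v,\delta))^2\,\mu(dv)\Big)^{1/2}\le C(\delta^3+w^{9/8}).
$$

*Proof.* Partition $\mathbb R^3$ into cubes $P$ of side $\delta$. Put $m_P=\mu(P)$ and $F=\|f\|_\infty$. Call $P$ heavy if $r_P:=(m_P/(54F))^{1/3}\ge\delta$.

The $r_P$-neighborhood of a heavy cube has $f$-mass at most $27Fr_P^3=m_P/2$. Every coupling therefore moves mass at least $m_P/2$ from $P$ over a distance at least $r_P$. Summing over cubes gives
$$
\sum_{P\text{ heavy}}m_P^{4/3}\le Cw .
$$
The other cubes have $m_P\le C\delta^3$. Thus $\max_Pm_P\le C(\delta^3+w^{3/4})$ and $\sum_Pm_P^3\le C(\delta^6+w^{9/4})$.

A ball of radius $\delta$ centered in $P$ lies in the $27$ cubes around $P$. This gives the first claim. It also bounds the integral in the second claim by $27^2\sum_Pm_P^3$. ∎

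For a test function $\psi$ and a finite signed measure $m$, define
$$
H[m](v)=\int A(v-y)\big(\nabla\psi(v)-\nabla\psi(y)\big)\,m(dy).
$$
Given $0<\delta\le1$, write $A^<(z)=\chi(z/\delta)A(z)$ and $A^>=A-A^<$. Let $H[\nu]=h^<+h^>$ be the corresponding decomposition, and set
$$
Q=\nu(\nabla\cdot h^>)+\int\nabla f\cdot h^<\,dv-\mu(s\cdot h^<).
$$

**Lemma 3 (Superlinear remainder).** Suppose that $W_1(\mu,f)\le w\le1$, and that $\|\nabla^{j+1}\psi\|_\infty\le\Lambda^j$ for $0\le j\le3$, where $\Lambda\ge1$. Take $\delta=w^{7/20}$. Then
$$
|Q|\le C(1+M)\Lambda^2w^{21/20}, \tag{3.1}
$$
and
$$
\|h^>\|_\infty\le C,\qquad \|\nabla^jh^>\|_\infty\le C\Lambda^jw^{1/20}\ \ (j=1,2),\qquad \|\nabla^3h^>\|_\infty\le C\big(\Lambda^3+\Lambda w^{-7/20}\big)w^{1/20}. \tag{3.2}
$$

*Proof.* Fix $v$ and $n\in\{1,2,3\}$. Let $k\in C^1$ vanish on $B(v,\delta)$ and satisfy
$$
|k(y)|\le1+|y-v|^{-n},\qquad |\nabla k(y)|\le1+|y-v|^{-n-1}.
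$$
We claim that
$$
|\nu(k)|\le Cw^{3/4}\delta^{-n}. \tag{3.3}
$$
Put $r=w^{1/4}\in[\delta,1]$. By Lemma 2, the part $k(y)\chi((y-v)/r)$ contributes at most
$$
C\delta^{-n}(\mu+f)(B(v,2r))\le C\delta^{-n}w^{3/4}.
$$
The remaining part is $Cr^{-n-1}$-Lipschitz, so it contributes at most $Cwr^{-n-1}=Cw^{3/4}r^{-n}$. This proves (3.3).

The kernel $A^>$ obeys the same derivative bounds as $A$. For $1\le j\le3$, differentiating the integrand of $h^>$ $j$ times in $v$ produces the terms
$$
\nabla^jA^>(v-y)\big(\nabla\psi(v)-\nabla\psi(y)\big)\qquad\text{and}\qquad \nabla^{j-i}A^>(v-y)\,\nabla^{i+1}\psi(v),\quad 1\le i\le j.
$$
We have $|\nabla\psi(v)-\nabla\psi(y)|\le2\Lambda\min(1,|v-y|)$. Hence (3.3) applies to the first term with $n=j$ and a factor $C\Lambda$. It applies to the others with $n=1+j-i$ and a factor $C\Lambda^i$. Therefore
$$
\|\nabla^jh^>\|_\infty\le Cw^{3/4}\sum_{i=1}^j\Lambda^i\delta^{\,i-1-j}.
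$$
Since $w^{3/4}\delta^{-2}=w^{1/20}$, the derivative bounds in (3.2) follow.

To bound $h^>$ itself, take $k(y)=\big(1-\chi((y-v)/\delta)\big)(1+|y-v|^{-1})$. Then
$$
|h^>(v)|\le C(\mu+f)(k)\le C\big(2f(k)+|\nu(k)|\big)\le C(1+w^{3/4}\delta^{-1})\le C.
$$

The integrand of $h^<$ is bounded by $C\Lambda$ and vanishes for $|v-y|\ge2\delta$. Thus $|h^<(v)|\le C\Lambda(\mu+f)(B(v,2\delta))$. Fubini's theorem gives $\int|\nabla f||h^<|\le C\Lambda\delta^3$. Cauchy–Schwarz and Lemma 2 give
$$
|\mu(s\cdot h^<)|\le CM\Lambda(\delta^3+w^{9/8}).
$$
Finally, $|\nu(\nabla\cdot h^>)|\le Cw\|\nabla^2h^>\|_\infty$. As $\delta^3=w^{21/20}\ge w^{9/8}$, these three bounds prove (3.1). ∎

### 3.3 Wasserstein Error with Residual and Stein Defect

**Lemma 4 (Error identity).** Let $\psi_\tau(v)$ be $C^1$ in $(\tau,v)$ and smooth in $v$. Suppose that $\partial_\tau\psi$ and the velocity derivatives of orders $1$ to $4$ are bounded. For almost every $\tau$ and every $\delta\in(0,1]$,
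$$
\frac d{d\tau}\nu(\psi)=\nu\big((\partial_\tau+L_\tau)\psi-\mathcal K\psi\big)+Q-\Sigma_\tau\big(H[f]+h^>\big)+\frac1N\sum_i\rho_i\cdot\nabla\psi(x_i), \tag{3.4}
$$
where $\mathcal K\psi=\sum_{k,l}A_{kl}*(f\,\partial_{kl}\psi+2\,\partial_kf\,\partial_l\psi)$.

*Proof.* Symmetrizing in the two velocities gives
$$
\frac1N\sum_iU_i\cdot\nabla\psi(x_i)=-\mu(s\cdot H[\mu]),\qquad \int\psi\,\partial_\tau f=-\int\nabla f\cdot H[f].
$$
Put $h=H[f]+h^>$, so that $H[\mu]=h+h^<$. By the definition of $\Sigma$ and an integration by parts,
$$
\mu(s\cdot h)=\Sigma(h)-\nu(\nabla\cdot h)+\int\nabla f\cdot h.
$$
Consequently,
$$
-\mu(s\cdot H[\mu])+\int\nabla f\cdot H[f]=\nu(\nabla\cdot H[f])-\int\nabla f\cdot H[\nu]+Q-\Sigma(h).
$$
With summation over repeated indices, we have
$$
\nabla\cdot H[f]=a:\nabla^2\psi+b\cdot\nabla\psi-A_{kl}*\partial_k(f\,\partial_l\psi),
$$
$$
\int\nabla f\cdot H[\nu]=\nu\big(A_{kl}*(\partial_kf\,\partial_l\psi)-b\cdot\nabla\psi\big).
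$$
Substituting these two formulas proves (3.4). ∎

We now describe the fields on which the defect is tested. Fix $q\in(0,1/2000]$, and allow constants to depend on $q$. For $0<\ell\le1$, put $R=\ell^{-q}$ and $\omega(v)=\min(\langle v\rangle,R)^6$. For $\ell\le\lambda\le\sqrt{T+1}$, let $\mathcal T_{\lambda,\ell}$ be the set of $C^3$ vector fields with
$$
|\nabla^jh|\le\omega^j\lambda^{-j}\quad(j=0,1,2),\qquad |\nabla^3h|\le\omega^3\lambda^{-5/2}\ell^{-1/2}.
$$
The accumulated defect at resolution $\ell$ is
$$
D_\ell(t)=\int_0^t\sup_{h\in\mathcal T_{\lambda,\ell}}|\Sigma_\tau(h)|\,d\tau,\qquad \lambda=(t-\tau+\ell^2)^{1/2}.
$$

**Theorem 1 (Stability with residual).** There are $C$, independent of $M$, and $\ell_0=\ell_0(M)>0$ with the following property. Suppose that $\ell\le\ell_0$ and
$$
\Delta(0)\le\ell,\qquad \varepsilon_{\rm phys}\le\ell^2,\qquad \sup_{t\le T}D_{\ell^{1/4}}(t)\le\ell^{1/4}. \tag{3.5}
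$$
Then there is $\Gamma\ge0$ with $\|\Gamma\|_{L^1(0,T)}\le C$ such that, for all $t\le T$,
$$
\Delta(t)\le C\Big(\ell+D_\ell(t)+\int_0^t\Gamma(t-\tau)D_\ell(\tau)\,d\tau\Big). \tag{3.6}
$$

*Proof.* Put $w=\Delta+\ell$. In Steps 1–3 we assume only the first two conditions in (3.5), and we work on an interval $[0,T']$ on which
$$
w\le\ell^{1/5}. \tag{3.7}
$$

*Step 1: the test function.* Fix $t\le T'$ and take $\varphi,\phi$ as in Lemma 1. With $\chi_R=\chi(\cdot/R)$, set
$$
\psi_\tau=\chi_R\phi_\tau+(1-\chi_R)\langle v\rangle .
$$
Lemma 1 gives
$$
|\nabla^{j+1}\psi_\tau|\le C(\omega/\lambda)^j,\qquad0\le j\le3. \tag{3.8}
$$
The Schwartz bounds give $\int_{|v|\ge R-1}\langle v\rangle f_\tau\le CR^{-1/q}=C\ell$. Moreover,
$$
\varphi-\psi_t=\chi_R(\varphi-\phi_t)+(1-\chi_R)(\varphi-\langle v\rangle).
$$
The first term is $O(\ell)$ uniformly. The second is nonpositive, so its $\mu_t$-integral is nonpositive, and its $f_t$-integral is $O(\ell)$. Hence
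$$
\nu_t(\varphi)\le\nu_t(\psi_t)+C\ell. \tag{3.9}
$$

*Step 2: the terms of (3.4).* The initial value $\nu_0(\psi_0)$ and the time integral of the residual term are both $O(\ell)$.

The function $(\partial_\tau+L_\tau)\psi$ is bounded by $C$ and vanishes for $|v|<R$. Testing $\nu_\tau$ against $\min(1,(|v|-R+1)_+)$ shows that $(\mu_\tau+f_\tau)(\{|v|\ge R\})\le Cw(\tau)$. This term therefore contributes at most $Cw(\tau)$.

For any $g$, we have $\|A*g\|_{W^{1,\infty}}\le C(\|g\|_{L^1}+\|g\|_{L^\infty})$. The decay of $f$ absorbs the weights in (3.8), so
$$
\|\nabla\mathcal K\psi\|_\infty\le C\lambda^{-1},\qquad \|\nabla^j(A*(f\nabla\psi))\|_\infty\le C\lambda^{-j}\quad(0\le j\le3).
$$
The first bound gives $|\nu_\tau(\mathcal K\psi)|\le C\lambda^{-1}w(\tau)$. The second, with (3.8) and $\lambda\ge\ell$, gives
$$
H[f]=a\nabla\psi-A*(f\nabla\psi)\in C\,\mathcal T_{\lambda,\ell}.
$$

Apply Lemma 3 to a fixed multiple of $\psi_\tau$, with $\Lambda=\sqrt{T+1}\,R^6/\lambda$ and $w=w(\tau)$. By (3.7) and $q\le1/2000$,
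$$
R^{18}w^{1/20}\le1,\qquad R^{12}w^{1/20}\le\ell^{1/250}.
$$
Thus $|Q|\le C(1+M)\ell^{1/250}\lambda^{-2}w(\tau)$, and $\|\nabla^jh^>\|_\infty\le C\lambda^{-j}$ for $j\le2$. Since $w\ge\ell$,
$$
\|\nabla^3h^>\|_\infty\le C(\lambda^{-3}+\lambda^{-1}\ell^{-7/20})\le C\lambda^{-5/2}\ell^{-1/2}.
$$
So $h^>\in C\,\mathcal T_{\lambda,\ell}$ as well, and the time integral of the Stein term is at most $CD_\ell(t)$.

*Step 3: a Volterra inequality.* Integrate (3.4), use (3.9), and take the supremum over $\varphi$. Kantorovich–Rubinstein duality yields
$$
w(t)\le C\big(\ell+D_\ell(t)\big)+\int_0^tJ(t-\tau)w(\tau)\,d\tau,\qquad J(u)=\frac C{\sqrt u}+\frac{C(1+M)\ell^{1/250}}{u+\ell^2}.
$$
Choose $\beta$ so that the first term of $J$ has integral at most $1/4$ against $e^{-\beta u}$. For $\ell$ small in terms of $M$, the second term has integral at most $1/4$ over $[0,T]$. Then $\Gamma=\sum_{n\ge1}J^{*n}$ satisfies $\|\Gamma\|_{L^1(0,T)}\le e^{\beta T}$. Iterating the inequality proves (3.6) on $[0,T']$.

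*Step 4: removal of (3.7).* Apply Steps 1–3 with $\ell'=\ell^{1/4}$ in place of $\ell$. Initially $\Delta+\ell'\le2\ell'$. As long as $\Delta+\ell'\le(\ell')^{1/5}$, the last condition in (3.5) gives $\Delta\le C\ell'$. For small $\ell$ this is a strict improvement, so by continuity it holds on all of $[0,T]$. Hence $\Delta+\ell\le C\ell^{1/4}\le\ell^{1/5}$ on $[0,T]$, and we may take $T'=T$. ∎

## 4 Accuracy Certification from the Losses

### 4.1 The Local Score-Matching Gap

For a vector field $h$, put $[h]_j=\max_{0\le i\le j}\sup_v\langle v\rangle^{-6i}|\nabla^ih(v)|$. For $0<\ell\le1$, define
$$
\mathcal B_\ell=\big\{h\in C^3:\ [h]_3\le1,\ \ [h]_2^3\,[h]_3\le\ell^3\big\},\qquad \mathcal E_\ell(t)=\widehat{\mathcal L}_t(s_t)-\inf_{h\in\mathcal B_\ell}\widehat{\mathcal L}_t(s_t+h).
$$
This is the excess risk of [19] for the class $s_t+\mathcal B_\ell$. The class shrinks to $\{s_t\}$ as $\ell\to0$, since $[h]_2\le\ell^{3/4}$ on $\mathcal B_\ell$.

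**Lemma 5 (From gaps to defects).**

(i) Let $\|h\|_\infty\le1$ and $\theta>0$. If $\widehat{\mathcal L}_t(s_t)-\widehat{\mathcal L}_t(s_t\pm\theta h)\le E$ for both signs, then $2|\Sigma_t(h)|\le\theta+E/\theta$.

(ii) The ratio $\mathcal E_\ell(t)/\ell$ is nonincreasing in $\ell$.

*Proof.* Part (i) follows from (2.1). The same identity gives, for $0\le\theta\le1$,
$$
\widehat{\mathcal L}_t(s_t)-\widehat{\mathcal L}_t(s_t+\theta h)\ge\theta\big(\widehat{\mathcal L}_t(s_t)-\widehat{\mathcal L}_t(s_t+h)\big). \tag{4.1}
$$
For $\ell\le\ell_1$ we have $(\ell/\ell_1)\mathcal B_{\ell_1}\subset\mathcal B_\ell$. Together with (4.1), this proves (ii). ∎

### 4.2 Master certificate in $W_1$

**Theorem 2 (Master certificate in $W_1$).** Let Assumptions 1 and 2 hold. For $1\le p\le\infty$ and $0<\ell\le1$, set
$$
\eta=W_1(\mu_0,f_0)+\varepsilon_{\rm phys}^{1/2}+\ell+\ell^{-1}\|\mathcal E_\ell\|_{L^p(0,T)}.
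$$
There are $C$, independent of $M$, and $\eta_0=\eta_0(M)>0$ such that
$$
\big\|W_1(\mu_t,f_t)\big\|_{L^p(0,T)}\le C\eta\qquad\text{whenever }\eta\le\eta_0. \tag{4.2}
$$
Without the restriction on $\eta$, the bound holds with $C_M(1+m_0)$ in place of $C$.

*Proof.* For $\eta>\eta_0$, use (2.2). Suppose that $\eta\le\eta_0$. By Lemma 5(ii), $\|\mathcal E_\eta\|_{L^p}\le\eta^2$. Replacing $\ell$ by $\eta$, it suffices to prove $\|\Delta\|_{L^p}\le C\ell$ when $\ell$ is small and
$$
\Delta(0)\le\ell,\qquad\varepsilon_{\rm phys}\le\ell^2,\qquad\|\mathcal E_\ell\|_{L^p}\le\ell^2.
$$

Take $q=1/2000$. If $h\in\mathcal T_{\lambda,\ell^{1/4}}$, then $[h]_3\le C\ell^{-3/4}$, so $\pm c\ell^{3/2}h\in\mathcal B_\ell$. Lemma 5(i) gives
$$
D_{\ell^{1/4}}(t)\le C\ell^{3/2}+C\ell^{-3/2}\|\mathcal E_\ell\|_{L^1}\le C\ell^{1/2}\le\ell^{1/4}. \tag{4.3}
$$
Thus Theorem 1 applies.

Now let $h\in\mathcal T_{\lambda,\ell}$, and put $\theta=\min(\ell,\ c\,\ell^{7/8}\lambda^{17/8})$. For $c$ small,
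$$
[\theta h]_2\le\ell\,(\lambda/\ell)^{1/8},\qquad[\theta h]_3\le(\ell/\lambda)^{3/8},
$$
so $\pm\theta h\in\mathcal B_\ell$. By Lemma 5(i),
$$
D_\ell(t)\le T\ell+C\int_0^t\Big(\ell^{-1}+\ell^{-7/8}(t-\tau+\ell^2)^{-17/16}\Big)\mathcal E_\ell(\tau)\,d\tau .
$$
The convolution kernel has $L^1(0,T)$ norm at most $C/\ell$. Young's inequality gives $\|D_\ell\|_{L^p}\le C\ell$. Applying it again in (3.6) gives $\|\Delta\|_{L^p}\le C\ell$. ∎

We next express the certificate through the quantities of [19]. For comparison classes $\mathcal G_t$, put
$$
\widehat{\mathcal E}_{\rm ISM}(t)=\widehat{\mathcal L}_t(s_t)-\inf_{g\in\mathcal G_t}\widehat{\mathcal L}_t(g),\qquad\varepsilon_{\rm score}=\int_0^T\widehat{\mathcal E}_{\rm ISM}(t)\,dt.
$$

**Theorem 3 (Certificate from the excess risk).** Let Assumptions 1 and 2 hold, and let $r\in(0,1]$ and $\alpha\in(0,1)$. The constants below may also depend on $M$, $r$ and $\alpha$.

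(i) Suppose that $s_t+h\in\mathcal G_t$ for every $h\in C^3$ with $[h]_3\le r$. Then, for $1\le p\le\infty$,
$$
\|\Delta\|_{L^p}\le C(1+m_0)\Big(\Delta(0)+\big(\varepsilon_{\rm phys}+\|\widehat{\mathcal E}_{\rm ISM}\|_{L^p}\big)^{1/2}\Big).
$$

(ii) Suppose that $s_t+h\in\mathcal G_t$ for every $h\in C^3$ with $\|h\|_{C^{1,\alpha}(\mathbb R^3)}\le r$, and that $N^{-1}\sum_i|U_i|\le M$ on $[0,T]$. Then
$$
\sup_{t\le T}\Delta(t)\le C(1+m_0)\Big(\Delta(0)+(\varepsilon_{\rm phys}+\varepsilon_{\rm score})^{1/2}\Big).
$$

(iii) If the points $x_i(0)=V_i$ are independent with law $f_0$, and the hypotheses of (ii) hold almost surely with fixed $M,r,\alpha$, then (1.3) holds.

For the Coulomb kernel, $|U_i|\le\operatorname{Lip}(s_t)$. The drift condition in (ii) is therefore weaker than the Lipschitz condition in [19].

*Proof.* (i) By (4.1), $\mathcal E_\ell\le\widehat{\mathcal E}_{\rm ISM}/r$ for every $\ell$. Take
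$$
\ell=\Delta(0)+\big(\varepsilon_{\rm phys}+\|\widehat{\mathcal E}_{\rm ISM}\|_{L^p}\big)^{1/2}.
$$
Use Theorem 2 if $\ell\le1$, and (2.2) otherwise.

(ii) Put $\ell=\Delta(0)+(\varepsilon_{\rm phys}+\varepsilon_{\rm score})^{1/2}$. By (2.2), we may assume that $\ell$ is small. Take $q=\min(1/2000,(1-\alpha)/24)$. Interpolation gives
$$
\|h\|_{C^{1,\alpha}}\le CR^{12}\lambda^{-1-\alpha}\le C\ell^{-(1-\alpha)/2}\lambda^{-1-\alpha},\qquad h\in\mathcal T_{\lambda,\ell}.
$$
At resolution $\ell^{1/4}$, this bound is at most $C\ell^{-3/4}$. Hence (4.3) holds with $\widehat{\mathcal E}_{\rm ISM}$ in place of $\mathcal E_\ell$, and Theorem 1 applies.

Lemma 5(i), with $\theta=\min(\ell,\ c\,\ell^{(1-\alpha)/2}\lambda^{1+\alpha})$, gives
$$
D_\ell(t)\le T\ell+C\int_0^t\Big(\ell^{-1}+\ell^{-(1-\alpha)/2}(t-\tau)^{-(1+\alpha)/2}\Big)\widehat{\mathcal E}_{\rm ISM}(\tau)\,d\tau.
$$
Extend functions of time by zero outside $[0,T]$. The kernel has average at most $C/\ell$ over every interval of length $\ell$. Since $\varepsilon_{\rm score}\le\ell^2$, the averages of $D_\ell$ over such intervals are at most $C\ell$. The same holds for $\Gamma*D_\ell$, and hence for $\Delta$ by (3.6).

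Finally, $a\nabla f-bf$ is bounded in $L^1(\mathbb R^3)$ and the mean drift is at most $M$. Therefore
$$
|\Delta(t)-\Delta(t')|\le(C+M)|t-t'|+(T\varepsilon_{\rm phys})^{1/2}.
$$
This turns the bound on averages into $\sup_t\Delta\le C\ell$.

(iii) In dimension three, a finite second moment implies $\mathbb E\Delta(0)\le CN^{-1/3}$ [9, Theorem 1]. Replacing $V_i$ by $V_i'$ changes $\Delta(0)$ by at most $|V_i-V_i'|/N$. The Efron–Stein inequality gives $\operatorname{Var}\Delta(0)\le C/N$, so
$$
\mathbb E\Delta(0)^2\le CN^{-2/3}. \tag{4.4}
$$
Since $\mathbb Em_0^2\le C$, Cauchy–Schwarz in (ii) proves (1.3). ∎

### 4.3 A certificate in closed form

An infimum of the loss is not observed during training. We now bound the local gap by a finite sum. Let $\mathsf m(z)=(1+|z|)e^{-|z|}$, which is $C^2$ with bounded third derivatives. Define
$$
k_\ell(z)=\ell^{-1/2}\sum_{\lambda\in\{\ell,2\ell,4\ell,\dots\},\ \lambda\le1}\lambda^{3/2}\,\mathsf m(z/\lambda),
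$$
$$
u_t(v,y)=\sum_{n=1}^3\big(\partial_{v_n}+s_{t,n}(v)\big)\big(\partial_{y_n}+s_{t,n}(y)\big)\Big[\langle v\rangle^{20}\langle y\rangle^{20}k_\ell(v-y)\Big],
$$
$$
\mathrm{KSD}_\ell(t)^2=\frac1{N^2}\sum_{i,j}u_t\big(x_i(t),x_j(t)\big).
$$

**Theorem 4 (Closed-form certificate).** We have $\mathcal E_\ell(t)\le C\ell\,\mathrm{KSD}_\ell(t)$. Consequently, Theorem 2 holds with
$$
\eta=W_1(\mu_0,f_0)+\varepsilon_{\rm phys}^{1/2}+\ell+\|\mathrm{KSD}_\ell\|_{L^p(0,T)}. \tag{4.5}
$$

*Proof.* The Fourier transform of $\mathsf m$ is $32\pi\langle\xi\rangle^{-6}$, so
$$
\hat k_\ell(\xi)=32\pi\,\ell^{-1/2}\sum_\lambda\lambda^{9/2}\langle\lambda\xi\rangle^{-6}.
$$
Keep a single term, with $\lambda$ comparable to $\max(\ell,\langle\xi\rangle^{-1})$. This gives
$$
1/\hat k_\ell(\xi)\le C\big(\ell^{1/2}\langle\xi\rangle^{9/2}+\ell^2\langle\xi\rangle^6\big).
$$

The functional $S(g)=\Sigma_t(\langle v\rangle^{20}g)$ is a compactly supported distribution of order one. By Fourier inversion,
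$$
\mathrm{KSD}_\ell^2=(2\pi)^{-3}\int|\hat S|^2\,\hat k_\ell\,d\xi .
$$
Let $h\in\mathcal B_\ell$ and $g=\langle v\rangle^{-20}h$. Since $\langle v\rangle^{-2}\in L^2$, we have $\|g\|_{H^j}\le C[h]_j$ for $j\le3$. Cauchy–Schwarz in $\xi$ and Sobolev interpolation give
$$
\begin{aligned}
|\Sigma_t(h)|&\le C\,\mathrm{KSD}_\ell\,\big(\ell^{1/4}\|g\|_{H^{9/4}}+\ell\|g\|_{H^3}\big)\\
&\le C\,\mathrm{KSD}_\ell\,\big(\ell^{1/4}[h]_2^{3/4}[h]_3^{1/4}+\ell[h]_3\big)\le C\ell\,\mathrm{KSD}_\ell .
\end{aligned}
$$
The claim now follows from (2.1). ∎

### 4.4 Density reconstruction via KDE

Let $K\in H^1(\mathbb R^3)$ be an even probability density with finite second moment, and put $K_\sigma=\sigma^{-3}K(\cdot/\sigma)$.

**Corollary 1 (Density error).** Let $\eta\le\eta_0$ be as in Theorem 2 or Theorem 4, with $p=\infty$. For every $\sigma>0$,
$$
\sup_{t\le T}\|K_\sigma*\mu_t-f_t\|_{L^2}^2\le C_K\big(\sigma^4+\sigma^{-5}\eta^2\big).
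$$

*Proof.* Taylor's formula gives $\|K_\sigma*f_t-f_t\|_{L^2}\le C_K\sigma^2$. Also,
$$
\|K_\sigma(\cdot-x)-K_\sigma(\cdot-y)\|_{L^2}\le\sigma^{-5/2}\|\nabla K\|_{L^2}|x-y|.
$$
Integrate this against an optimal coupling of $\mu_t$ and $f_t$, and apply (4.2). ∎

For $\eta\asymp N^{-1/3}$, the optimized bound is $N^{-8/27}$. The bound of [19, Theorem 6] is at best $N^{-2/9}$.

## 5 Analytical Benchmarks

In this section $A$ is a power-law kernel with $-3\le\gamma\le-2$, and the $V_i$ are independent with law $f_0$.

### 5.1 Exact characteristics

An empirical gap need not vanish at the exact score. We must therefore check that the certificate can actually be as small as $N^{-1/3}$. Consider data
$$
f_0=\exp\big(-\beta|v|^2/2+\Psi(v)\big),\qquad\beta>0,\qquad\nabla\Psi\in C_b^\infty. \tag{5.1}
$$
They include finite Gaussian mixtures with a common isotropic covariance.

**Lemma 6 (Regularity of the exact score).** For the data (5.1), let $\tilde s_t=\nabla\log f_t$. The fields $\tilde s_t+\beta v$, $\partial_t\tilde s_t$ and $b_t-a_t\tilde s_t$ are bounded on $[0,T]\times\mathbb R^3$, together with all their velocity derivatives.

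*Proof.* See Appendix B. ∎

Let $T_t$ be the flow of the exact drift $b_t-a_t\tilde s_t$. Then $T_t\#f_0=f_t$ and $|T_t(v)-v|\le C$.

**Proposition 1 (The optimal rate is certified).** Every probability measure $\mu$ with at most $N$ atoms satisfies $W_1(\mu,f_t)\ge cN^{-1/3}$.

Conversely, take the data (5.1), and let $\Phi_t=T_t$, $s_t=\tilde s_t$, $\ell=N^{-1/3}$ and $p=\infty$. Then Assumption 2 holds with $M=C(1+m_0)$, and the quantity (4.5) satisfies
$$
\mathbb E\eta^2\le CN^{-2/3}.
$$
Here $C$ also depends on $\beta$ and $\Psi$.

*Proof.* Since $f_t$ is bounded, the balls of radius $cN^{-1/3}$ around the atoms carry at most half of its mass. This proves the lower bound.

For the converse, Lemma 6 gives the bound on $M$, and (4.4) controls the initial error. Given $V_i$, the summands of $U_i$ with $j\ne i$ are independent. Their mean is the exact drift, and they are bounded by $C(1+|x_i-x_j|)$. Hence $\mathbb E\varepsilon_{\rm phys}\le C/N$.

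The definition of $k_\ell$ gives
$$
\|k_\ell\|_{W^{2,\infty}}\le C/\ell,\qquad \|k_\ell\|_{H^3}\le C\ell^{-1/2}\log(2/\ell)\le C/\ell .
$$
The diagonal part of $\mathrm{KSD}_\ell^2$ is therefore at most $CN^{-2}\ell^{-1}\sum_i\langle V_i\rangle^{42}$, uniformly in time.

The off-diagonal part is
$$
Y_t=N^{-2}\sum_{i\ne j}Z_t(V_i,V_j),\qquad Z_t(v,y)=u_t(T_tv,T_ty).
$$
For $v\ne y$, Lemma 6 gives
$$
|Z_t|+|\partial_tZ_t|\le C\langle T_tv\rangle^{21}\langle T_ty\rangle^{21}\sum_{j\le3}|\nabla^jk_\ell(T_tv-T_ty)|.
$$
Both kernels thus have $L^2(f_0\otimes f_0)$ norm at most $C\|k_\ell\|_{H^3}$.

Integration by parts gives $\int Z_t(v,y)f_0(y)\,dy=0$ for all $t$ and $v$, and the same follows for $\partial_tZ_t$. Terms belonging to different unordered pairs are therefore orthogonal, so $\mathbb EY_t^2+\mathbb E\dot Y_t^2\le C(N\ell)^{-2}$. Using $\sup_t|Y_t|\le|Y_0|+\int_0^T|\dot Y_t|\,dt$, we conclude that
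$$
\mathbb E\sup_{t\le T}\mathrm{KSD}_\ell(t)^2\le\frac C{N\ell}=CN^{-2/3}.\qquad∎
$$

### 5.2 Perturbations of a Maxwellian

Let $f_t\equiv f$ be the standard Maxwellian, with score $\tilde s(v)=-v$. Below, a bar denotes the limit superior of an expectation as $N\to\infty$.

**Proposition 2 (Loss exponents and the comparison class).** In (i) and (ii), let $\mathcal G_t$ be either of the balls in Theorem 3, and let $\kappa>0$ be small. There are smooth deterministic pairs $(\Phi,s)$ with $\Phi_0=\mathrm{id}$ having each of the following properties.

(i) $\bar\varepsilon_{\rm score}=0$, $\ \bar\varepsilon_{\rm phys}=T\kappa^2$ and $\mathbb E\Delta(T)\ge T\kappa$.

(ii) $\bar\varepsilon_{\rm score}\le C\kappa^2$, $\ \bar\varepsilon_{\rm phys}\le C\kappa^4$ and $\mathbb E\Delta(T)\ge c\kappa$.

(iii) Let instead $\mathcal G_t=\{s_t,\tilde s\}$, and fix an integer $m\ge4$. For each large $n$ there is a pair for which $s_t-\tilde s$ and $\Phi_t-\mathrm{id}$ are bounded in $C_b^m$, uniformly in $t$ and $n$, and
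$$
\bar\varepsilon_{\rm score}=0,\qquad\bar\varepsilon_{\rm phys}\le Cn^{-2m},\qquad\mathbb E\Delta(T)\ge cn^{1-m}.
$$

By (i) and (ii), neither square root in Theorem 3 can be replaced by a higher power. By (iii), the condition $\tilde s\in\mathcal G_t$ does not imply a bound of the form (1.2), whatever finite number of network derivatives is controlled.

*Proof.* Put $p_t=\Phi_t\#f$. By convexity, $\mathbb E\Delta(T)\ge W_1(p_T,f)$.

In the examples below, as $h$ ranges over either ball, the integrands in (2.1) are locally equicontinuous and have a common polynomial bound. The law of large numbers is therefore uniform in $h$. Integrating by parts and completing the square gives, for these classes,
$$
\bar\varepsilon_{\rm score}\le\int_0^Tp_t\big(|s_t-\nabla\log p_t|^2\big)\,dt. \tag{5.2}
$$

For (i), take $\Phi_t(v)=v+t\kappa e_1$ and $s_t(v)=-v+t\kappa e_1$. Then $U_i=0$, $s_t=\nabla\log p_t$ and $W_1(p_T,f)=T\kappa$.

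For (ii) and (iii), fix $0\ne\varphi\in C_c^\infty$ and put
$$
g=\nabla\varphi,\qquad X(v)=-\int A(v-y)\big(g(v)-g(y)\big)f(y)\,dy .
$$
Then $X\in C_b^\infty$, and symmetrization gives $f(X\cdot g)\le0$. Equality would force $g(v)$ to be parallel to $v-y$ for all $y$ outside the support of $g$, and hence $g=0$. So $f(X\cdot g)<0$.

For a field $\zeta$ that is small in $C_b^1$, set
$$
\Phi_t=\mathrm{id}+z_t,\qquad z_t=\tfrac12t^2\kappa X+t\zeta,\qquad s_t=\tilde s+d_t,\qquad d_t=t(\kappa g+\zeta).
$$
We may assume $\|\nabla z_t\|_\infty\le1/2$. As $N\to\infty$, the drift of the particle started at $v$ tends in mean square to
$$
-\int A(\Phi_tv-\Phi_ty)\big(d_t(\Phi_tv)-d_t(\Phi_ty)\big)f(y)\,dy=t\kappa X(v)+O(\kappa^2+\|\zeta\|_\infty).
$$
For the expansion, we used that $A(v-y)$ and the gradient of $A(v-y)(g(v)-g(y))$ are both $O(1+|v-y|^{-1})$. Comparing with $\partial_t\Phi_t$, and testing $p_T-f$ against $\varphi$, we find
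$$
\bar\varepsilon_{\rm phys}\le C(\kappa^2+\|\zeta\|_\infty)^2,\qquad W_1(p_T,f)\ge c\kappa-C(\kappa^2+\|\zeta\|_\infty). \tag{5.3}
$$

For (ii), take $\zeta=0$. The change of variables formula gives $|s_t-\nabla\log p_t|\le C\kappa\langle v\rangle$. Now (5.2) and (5.3) give the claim.

For (iii), take $\zeta=n^{-m}\sin(nv_1)e_1$ and $\kappa=c_1n^{1-m}$, with $0<c_1\le1$. In view of (5.3), only the excess risk remains to be estimated. Write $\mathcal Dd=\nabla\cdot d-v\cdot d$. The difference $\widehat{\mathcal L}_t(s_t)-\widehat{\mathcal L}_t(\tilde s)$ converges in mean to
$$
I_t=\int\big(|d_t|^2+2\mathcal Dd_t\big)(v+z_t(v))\,f(v)\,dv .
$$
Integration by parts gives
$$
f(\mathcal Dd_t)=0,\qquad f(z_t\cdot\nabla\mathcal Dd_t)=-f(\mathcal Dz_t\,\mathcal Dd_t).
$$
Also,
$$
f(|\mathcal D\zeta|^2)=\big(\tfrac12+o(1)\big)n^{2-2m},\qquad |z_t|\le Ctn^{1-m},\qquad |\nabla^2\mathcal Dd_t|\le C\langle v\rangle n^{3-m}.
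$$
Since $m\ge4$, Taylor's formula gives, uniformly in $t$ as $n\to\infty$,
$$
I_t\le t^2n^{2-2m}\big(-1+Cc_1+o(1)\big).
$$
This is nonpositive for $c_1$ small and $n$ large. The excess risk is the positive part of the loss difference, so $\bar\varepsilon_{\rm score}=0$. ∎

## 6 Discussion

A particle approximation of the Landau–Coulomb equation can be certified from its initial error, its residual, its Stein defect and the mean square of its score. The proofs never use that the trajectories come from a neural network. They apply equally to blob methods and to interpolated time-stepping schemes.

The results have several limits. They concern dimension three and kernels bounded at infinity, so untruncated Maxwell molecules are not covered. The constants, weights and smallness threshold were not optimized. The losses are taken in continuous time, and we prove nothing about whether training makes them small.

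For a ball of fixed radius, we do not claim that $\varepsilon_{\rm score}$ can be as small as $N^{-2/3}$. The attained rate in Proposition 1 belongs to the shrinking classes of Theorems 2 and 4. For those classes, the sharp bound is time-averaged when the gap is time-averaged, and uniform in time when the gap is.

## Appendix A: Proof of Lemma 1

Extend $a$ and $b$ beyond $T$ by their values at $T$, and put $t'=t+\ell^2$. We first replace $a$ by $a+\epsilon I$, with $0<\epsilon\le1$. All bounds below are uniform in $\epsilon$.

The backward equation with $\phi_{t'}=\varphi$ has the bounded classical solution $\phi_\tau(v)=\mathbb E\varphi(X_{t'}^{\tau,v})$, where
$$
dX_u=2b_u(X_u)\,du+\big(2a_u(X_u)\big)^{1/2}dB_u,\qquad X_\tau=v.
$$
A nonnegative symmetric matrix field with bounded second derivatives has a Lipschitz square root, with constant controlled by those derivatives [22, Theorem 5.2.3]. Itô's formula and Grönwall's inequality therefore give $\mathbb E|X_{t'}^{\tau,v}-X_{t'}^{\tau,y}|^2\le C|v-y|^2$. With the Markov property and the boundedness of the coefficients, this yields
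$$
\|\nabla\phi_\tau\|_\infty\le C,\qquad\|\phi_\tau-\phi_{\tau'}\|_\infty\le C|\tau-\tau'|^{1/2}. \tag{A.1}
$$
This proves every assertion except the derivative bounds with $j\ge1$.

Fix $\tau\le t$ and $v$. Put $a_*=a_\tau(v)$ and $\varrho=c_0\langle v\rangle^{-3}\lambda$, with $0<c_0\le1/2$. Since $\tau+\varrho^2<t'$, we may define
$$
\tilde\phi(\sigma,y)=\varrho^{-1}\Big(\phi_{\tau+\varrho^2\sigma}\big(v+\varrho\,a_*^{1/2}y\big)-\phi_\tau(v)\Big),\qquad(\sigma,y)\in[0,1]\times B(0,1).
$$
By (A.1), $|\tilde\phi|\le C$. This function solves a backward equation with diffusion matrix $a_*^{-1/2}aa_*^{-1/2}$ and drift $2\varrho\,a_*^{-1/2}b$.

Because $|a_*^{-1}|\le C\langle v\rangle^3$, the diffusion matrix is within $Cc_0$ of the identity. We fix $c_0$ so that $Cc_0\le1/2$. The rescaled coefficients and all their $y$-derivatives are bounded and Lipschitz in $\sigma$, uniformly in $(\tau,v)$. The interior Schauder estimates [6, Chapter 8] give $|\nabla_y^{j+1}\tilde\phi(0,0)|\le C_j$. Scaling back, for $j\ge1$,
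$$
|\nabla^{j+1}\phi_\tau(v)|\le C_j\varrho^{-j}\langle v\rangle^{3(j+1)/2}\le C_j\langle v\rangle^{6j}\lambda^{-j}.
$$
These bounds and the equation allow us to let $\epsilon\to0$ along a subsequence, locally uniformly with derivatives on $[0,t]\times\mathbb R^3$. The limit has the stated properties. ∎

## Appendix B: Proof of Lemma 6

The density solves the linear equation $\partial_tf=a:\nabla^2f-(\nabla\cdot b)f$. A product $f_0g$ solves the same equation if
$$
\partial_tg=a:\nabla^2g+2(a\tilde s_0)\cdot\nabla g+\big(a:\nabla\tilde s_0+\tilde s_0\cdot a\tilde s_0-\nabla\cdot b\big)g. \tag{B.1}
$$
Since $A(z)z=0$,
$$
av=A*(vf),\qquad v\cdot av=\sum_{k,l}A_{kl}*(v_kv_lf).
$$
Both are bounded with all their velocity derivatives. As $\tilde s_0=-\beta v+\nabla\Psi$, the same holds for every coefficient of (B.1).

Add $\epsilon\Delta g$ to (B.1) and solve with $g_0=1$. The maximum principle gives $e^{-Ct}\le g\le e^{Ct}$. Oleinik's estimate [22, Theorem 3.2.4] bounds each $C_b^k$ norm of $g_t$ in terms of the coefficients and their derivatives, with no dependence on ellipticity. Letting $\epsilon\to0$, we obtain a solution of (B.1) with the same bounds.

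Both $f_0g$ and $f$ are bounded classical solutions of the linear equation with the same datum. They coincide by the maximum principle. Hence $\tilde s_t=\tilde s_0+\nabla\log g_t$. The lemma follows from the bounds on $g$, equation (B.1) and the formula for $av$. ∎
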